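\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=3.5cm,bottom=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\nn{|\!|\!|}
\def\cS{\mathcal S}

\begin{document}

\title{A short proof of the Kobayashi inequality for forward-backward iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Contreras and Peypouquet bounded the distance between two forward-backward sequences with variable step sizes and errors. They used this bound to compare such sequences with the solutions of an evolution equation, in finite and infinite horizon. We give a short, self-contained proof of their inequality, with the same constants. It rests on the observation that forward-backward operators satisfy the same two-term estimate that Crandall and Liggett used for resolvents. This estimate is one application of the definition of accretivity, and it suffices even when the step sizes vary.
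\end{abstract}

\maketitle

\section{Introduction}

A classical way to solve the inclusion $-\dot v(t)\in Av(t)$, for an accretive operator $A$ on a Banach space, is to discretize time and iterate the resolvents $J_\lambda=(I+\lambda A)^{-1}$. The difficulty lies in comparing two different discretizations. For two constant step sizes $\mu\le\lambda$, Crandall and Liggett \cite{CL} did this by iterating the estimate
\begin{equation}\label{E:CL}
\|J_\lambda x-J_\mu y\|\le\Big(1-\frac\mu\lambda\Big)\|J_\lambda x-y\|+\frac\mu\lambda\,\|x-y\|,
\end{equation}
which comes from the resolvent identity. Rasmussen \cite{Ras} simplified their argument. Kobayashi \cite{K} then treated variable step sizes by means of an estimate that is symmetric in $\lambda$ and $\mu$, namely
\begin{equation}\label{E:K}
(\lambda+\mu)\|J_\lambda x-J_\mu y\|\le\lambda\|J_\lambda x-y\|+\mu\|x-J_\mu y\|.
\end{equation}
The resulting bound for the distance between two discrete trajectories is known as {\it Kobayashi's inequality} (see \cite[Proposition 14]{PS} for an exposition, and \cite{Beu} for more recent bounds of this kind). It is also useful for large times, where it allows one to transfer convergence properties between a semigroup and its discretizations, along the lines of Passty \cite{P} and Miyadera and Kobayasi \cite{MK}.

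Estimate \eqref{E:K} can fail when the resolvents are replaced by nonexpansive forward steps $I-\lambda B$.\footnote{Take $B=2I$ on $\R$, $\lambda=\mu=1$ and $y=-x\neq0$.} Vigeral \cite[Proposition 3.11]{Vig} nevertheless obtained Kobayashi's inequality for such steps, using an estimate with three terms. Contreras and Peypouquet \cite[Theorem 2.2]{CP} extended the inequality to the {\it forward-backward} operators $T_\lambda=J_\lambda\circ(I-\lambda B)$, which cover both cases. This is the central result of \cite{CP}. Its proof begins with a computation involving the duality mapping, which gives, in the absence of errors,
\begin{equation}\label{E:three}
\|T_\lambda x-T_\mu y\|\le\frac{\lambda(\Theta-\mu)\|T_\lambda x-y\|+\mu(\Theta-\lambda)\|x-T_\mu y\|+\lambda\mu\|x-y\|}{\Theta(\lambda+\mu)-\lambda\mu},
\end{equation}
where $\Theta$ is a fixed upper bound for the step sizes. The three weights, which are those of Vigeral, are then carried through a double induction, together with the errors and the initial points. We know of no other proof.

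The aim of this note is to show that neither \eqref{E:K} nor \eqref{E:three} is needed. The oldest estimate, \eqref{E:CL}, holds unchanged with $T$ in place of $J$, because a short forward step is a convex combination of a longer one and the identity. Its lack of symmetry is harmless: at each stage of the induction, we let the longer of the two current steps play the role of $\lambda$. The errors and the initial points can be removed before the induction starts. What remains involves the single weight $\mu/\lambda$ and no duality mapping.

The scheme of propagating a quadratic bound by induction and convexity is due to Rasmussen and Kobayashi, and the stability estimate that removes the errors is standard. Formally, our two-term estimate is the degenerate case $\Theta=\lambda$ of \eqref{E:three}. Our contribution is to observe that this case has an immediate proof, and that it gives the whole theorem.

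Section \ref{S:setting} contains the hypotheses and the statement. Its proof is in Section \ref{S:proof}, which can be read directly afterwards. Sections \ref{S:finite} and \ref{S:infinite} play no part in that proof. They derive, for completeness, the main consequences found in \cite{CP}.

\section{Forward-backward sequences and the main inequality}\label{S:setting}

Let $X$ be a real Banach space. An operator $A:X\to2^X$ is {\it accretive} if
\begin{equation}\label{E:accretive}
\|p-q\|\le\|(p+\mu a)-(q+\mu b)\|\qquad\hbox{for all }a\in Ap,\ b\in Aq,\ \mu>0.
\end{equation}
It is {\it m-accretive} if, in addition, $I+\lambda A$ is onto for every $\lambda>0$. By \eqref{E:accretive}, each $J_\lambda=(I+\lambda A)^{-1}$ is then a nonexpansive map from $X$ to the domain $D(A)$. Given $B:X\to X$, we put
$$E_\lambda=I-\lambda B\qquad\hbox{and}\qquad T_\lambda=J_\lambda\circ E_\lambda.$$
Throughout the paper, we assume that
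\begin{equation}\tag{H}\label{H}
\hbox{$A$ is $m$-accretive, and $E_\Lambda$ is nonexpansive for some $\Lambda>0$,}
\end{equation}
and all step sizes are taken in $(0,\Lambda]$. Since
\begin{equation}\label{E:affine}
E_{r\lambda}=(1-r)I+rE_\lambda,
\end{equation}
the maps $E_\lambda$ and $T_\lambda$ are nonexpansive for every $\lambda\in(0,\Lambda]$.

\begin{rem}
In \cite{CP}, the dual of $X$ is 2-uniformly convex, so that the duality mapping $j$ is single-valued and, for some $\kappa>0$,
$$\|x+y\|^2\le\|x\|^2+2\langle j(x),y\rangle+\kappa\|y\|^2\qquad\hbox{for all }x,y\in X.$$
Moreover, $A$ is $m$-accretive, $B$ satisfies $\langle j(x-y),Bx-By\rangle\ge\theta\|Bx-By\|^2$ for some $\theta>0$, and the step sizes are at most $\theta/\kappa$. These assumptions give
$$\|E_\lambda x-E_\lambda y\|^2\le\|x-y\|^2-\lambda(2\theta-\kappa\lambda)\|Bx-By\|^2,$$
so \eqref{H} holds with $\Lambda=2\theta/\kappa$. Hence the theorem below contains \cite[Theorem 2.2]{CP}. That \eqref{H} is the essential hypothesis was already pointed out in \cite[Remark 2.1]{CP}.
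\end{rem}

A {\it forward-backward sequence}, with step sizes $(\lambda_k)$ and errors $(\e_k)$, is a sequence $(x_k)_{k\ge0}$ in $X$ such that
\begin{equation}\label{E:FB}
-\frac{x_k-x_{k-1}}{\lambda_k}+\e_k\in Ax_k+Bx_{k-1},\qquad\hbox{that is,}\qquad x_k=J_{\lambda_k}(E_{\lambda_k}x_{k-1}+\lambda_k\e_k),
\end{equation}
for all $k\ge1$. We associate with it the sums
$$\sigma_k=\sum_{i=1}^k\lambda_i,\qquad\tau_k=\sum_{i=1}^k\lambda_i^2,\qquad e_k=\sum_{i=1}^k\lambda_i\|\e_i\|,$$
and mark the data of a second sequence with hats. For $u\in D(A)$, we write $\nn(A+B)u\nn$ for the infimum of $\|w\|$ over $w\in Au+Bu$.

\begin{thm}[Contreras and Peypouquet]\label{T:main}
Assume \eqref{H}, and let $(x_k)$ and $(\hat x_l)$ be forward-backward sequences with step sizes in $(0,\Lambda]$. For all $u\in D(A)$ and $k,l\ge0$,
$$\|x_k-\hat x_l\|\le\|x_0-u\|+\|\hat x_0-u\|+\nn(A+B)u\nn\sqrt{(\sigma_k-\hat\sigma_l)^2+\tau_k+\hat\tau_l}+e_k+\hat e_l.$$
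\end{thm}

For $B=0$, any $\Lambda$ is allowed, and this is Kobayashi's inequality for an $m$-accretive operator. For $A=0$ and $\Lambda=1$, it gives Vigeral's.

\section{Consequences in finite horizon}\label{S:finite}

As in \cite[Section 3]{CP}, Theorem \ref{T:main} produces a solution of
\begin{equation}\label{E:DI}
-\dot v(t)\in(A+B)v(t),\qquad v(0)=z\in\overline{D(A)}.
\end{equation}
We first construct the semigroup, with the convention $T_0=I$.

\begin{prop}\label{P:semigroup}
For $z\in\overline{D(A)}$, the limit $\cS_tz=\lim_{m\to\infty}T_{t/m}^mz$ exists, uniformly for bounded $t\ge0$. It defines a continuous semigroup of nonexpansive maps on $\overline{D(A)}$. If $z\in D(A)$, then $t\mapsto\cS_tz$ is Lipschitz with constant $\nn(A+B)z\nn$. Finally, for every forward-backward sequence and every $u\in D(A)$,
\begin{equation}\label{E:disc_cont}
\|x_k-\cS_tz\|\le\|x_0-u\|+\|z-u\|+\nn(A+B)u\nn\sqrt{(\sigma_k-t)^2+\tau_k}+e_k.
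\end{equation}
\end{prop}

\begin{proof}
If $t/m$ and $s/n$ are at most $\Lambda$, Theorem \ref{T:main} gives
$$\|T_{t/m}^mz-T_{s/n}^nz\|\le2\|z-u\|+\nn(A+B)u\nn\sqrt{(t-s)^2+t^2/m+s^2/n}.$$
Taking $s=t$ and $u$ close to $z$, we obtain the uniform Cauchy property on bounded intervals. In the limit, $\|\cS_tz-\cS_sz\|\le2\|z-u\|+\nn(A+B)u\nn\,|t-s|$, which yields the continuity and Lipschitz statements. Each $\cS_t$ is a pointwise limit of nonexpansive self-maps of $\overline{D(A)}$. Applying Theorem \ref{T:main} to $x_k$ and $T_{t/m}^mz$, and letting $m\to\infty$, we get \eqref{E:disc_cont}. Lastly, $T_{t/m}^mT_{s/m}^mz$ tends to $\cS_t\cS_sz$ by nonexpansiveness, and to $\cS_{t+s}z$ by \eqref{E:disc_cont}.
\end{proof}

For $h>0$, set $[p,q]_h=(\|p+hq\|-\|p\|)/h$. This quotient is at most $\|q\|$ in absolute value, and it decreases to a limit $[p,q]$ as $h\downarrow0$. When $j$ is single-valued, $\|p\|\,[p,q]=\langle j(p),q\rangle$.

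\begin{thm}
The function $t\mapsto\cS_tz$ is an integral solution of \eqref{E:DI}, as defined by B\'enilan \cite{Ben}. That is, if $y\in(A+B)x$ and $p(t)=\cS_tz-x$, then
$$\|p(t)\|^2-\|p(s)\|^2\le2\int_s^t\|p(\xi)\|\,[p(\xi),-y]\,d\xi\qquad\hbox{for }0\le s<t.$$
\end{thm}

\begin{proof}
By the semigroup property, we may take $s=0$. Let $\lambda=t/m\le\Lambda$, $x_n=T_\lambda^nz$ and $p_n=x_n-x$. The vectors $a=(E_\lambda x_{n-1}-x_n)/\lambda\in Ax_n$ and $b=y-Bx\in Ax$ satisfy
$$a-b=(E_\lambda x_{n-1}-E_\lambda x-p_n)/\lambda-y.$$
For $h>0$, accretivity therefore gives
$$\Big(1+\frac h\lambda\Big)\|p_n\|\le\Big\|\Big(1+\frac h\lambda\Big)p_n+h(a-b)\Big\|\le\|p_n-hy\|+\frac h\lambda\|p_{n-1}\|,$$
which means that $\|p_n\|-\|p_{n-1}\|\le\lambda[p_n,-y]_h$. Multiply by $\|p_n\|+\|p_{n-1}\|$ and sum over $n=1,\dots,m$. By \eqref{E:disc_cont}, $\max_{n\le m}\|p_n-p(n\lambda)\|\to0$ as $m\to\infty$. Since $[\,\cdot\,,-y]_h$ is Lipschitz, we obtain the claim with $[\cdot,\cdot]_h$ in place of $[\cdot,\cdot]$. Now let $h\downarrow0$, using dominated convergence.
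\end{proof}

\section{Consequences in infinite horizon}\label{S:infinite}

We turn to the asymptotic results of \cite[Section 4]{CP}. Given step sizes $(\lambda_k)\in\ell^2\setminus\ell^1$, put $\nu(t)=\max\{n:\sigma_n\le t\}$ and
$$U(t,s)=T_{\lambda_{\nu(t)}}\circ\cdots\circ T_{\lambda_{\nu(s)+1}}\qquad\hbox{for }0\le s\le t,$$
with $U(t,s)=I$ if $\nu(t)=\nu(s)$. In the terminology of \cite{MK,AP}, the next result says that the trajectories of each of $\cS$ and $U$ are {\it almost-orbits} of the other.

\begin{thm}\label{T:almost}
Let $z\in\overline{D(A)}$, and let $(x_k)$ be a forward-backward sequence with $(\lambda_k)\in\ell^2\setminus\ell^1$ and $e_\infty=\sum_k\lambda_k\|\e_k\|<\infty$. As $t\to\infty$,
$$\sup_{h\ge0}\|\cS_{t+h}z-U(t+h,t)\cS_tz\|\to0\qquad\hbox{and}\qquad\sup_{h\ge0}\|x_{\nu(t+h)}-\cS_hx_{\nu(t)}\|\to0.$$
\end{thm}

\begin{proof}
Let $w\in(A+B)x$ and $p=T_\lambda x$. Since $x=J_\lambda(E_\lambda x+\lambda w)$, we have $\|x-p\|\le\lambda\|w\|$. As $(E_\lambda x-E_\lambda p)/\lambda\in(A+B)p$, it follows that $\nn(A+B)p\nn\le\nn(A+B)x\nn$. Thus the closure $K_M$ of $\{x\in D(A):\nn(A+B)x\nn\le M\}$ is invariant under every $T_\lambda$, and hence under every $\cS_t$.

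Set $\delta(t)=(\sum_{i>\nu(t)}\lambda_i^2)^{1/2}$, which tends to $0$. Both $t-\sigma_{\nu(t)}$ and $t+h-\sigma_{\nu(t+h)}$ lie in $[0,\delta(t)]$. By \eqref{E:disc_cont} and continuity,
\begin{equation}\label{E:uniform}
\|U(t+h,t)y-\cS_hy\|\le\sqrt2\,M\delta(t)\qquad\hbox{for all }y\in K_M,\ h\ge0.
\end{equation}
Taking $y=\cS_tz$ proves the first assertion for $z\in D(A)$, and the general case follows by nonexpansiveness. For the second, fix $N\ge1$ and $M=\nn(A+B)x_N\nn$. For $t\ge\sigma_N$, nonexpansiveness shows that $x_{\nu(t)}$ is within $e_\infty-e_N$ of $U(t,\sigma_N)x_N\in K_M$. By \eqref{E:uniform}, the upper limit of the second supremum is at most $2(e_\infty-e_N)$. It remains to let $N\to\infty$.
\end{proof}

\begin{thm}\label{T:equivalence}
For either the strong or the weak topology, these three properties are equivalent:
\begin{itemize}
\item[i)] $\cS_tz$ converges as $t\to\infty$, for every $z\in\overline{D(A)}$.
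\item[ii)] Every forward-backward sequence with $(\lambda_k)\in\ell^2\setminus\ell^1$ and $\sum_k\lambda_k\|\e_k\|<\infty$ converges.
\item[iii)] For some $(\lambda_k)\in\ell^2\setminus\ell^1$, $U(t,s)x$ converges as $t\to\infty$, for all $s\ge0$ and $x\in X$.
\end{itemize}
\end{thm}

\begin{proof}
We use the usual argument for almost-orbits (see \cite{AP}). Let $\phi:[0,\infty)\to X$. Suppose that, for each large $t$, there is a function with a limit $L_t$ at infinity that stays within $\eta_t$ of $\phi$ on $[t,\infty)$, and that $\eta_t\to0$. The norm is weakly lower-semicontinuous, so $\|L_t-L_s\|\le\eta_t+\eta_s$. Hence there is $L\in X$ with $\|L_t-L\|\le\eta_t$ for all large $t$. In the strong case, $\limsup_{\xi\to\infty}\|\phi(\xi)-L\|\le2\eta_t$. In the weak case, the same bound holds for $|\langle f,\phi(\xi)-L\rangle|$, for each functional $f$ of norm one. In both cases, $\phi$ converges to $L$.

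By Theorem \ref{T:almost}, this applies to $\phi(t)=x_{\nu(t)}$ under i), which gives ii). It applies to $\phi(t)=\cS_tz$ under iii), which gives i). Finally, ii) contains iii).
\end{proof}

\begin{rem}
In \cite[Theorem 4.4]{CP}, property iii) is worded for $s=0$ only. We require all $s\ge0$, as does the almost-orbit criterion \cite[Proposition 4.2]{CP} from which that theorem is derived, and we make no claim about $s=0$ alone. The convergence results for algorithms in \cite{CP} use only the implication from i) to ii).
\end{rem}

\section{Proof of the main inequality}\label{S:proof}

We begin with the forward-backward version of \eqref{E:CL}.

\begin{lem}\label{L:two}
Let $0<\mu\le\lambda\le\Lambda$ and $r=\mu/\lambda$. For all $x,y\in X$,
$$\|T_\lambda x-T_\mu y\|\le(1-r)\|T_\lambda x-y\|+r\|x-y\|.$$
\end{lem}

\begin{proof}
Write $p=T_\lambda x$ and $q=T_\mu y$, so that $p+\lambda a=E_\lambda x$ and $q+\mu b=E_\mu y$ for some $a\in Ap$ and $b\in Aq$. Since $\mu=r\lambda$, these relations and \eqref{E:affine} give
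$$p+\mu a=(1-r)p+rE_\lambda x\qquad\hbox{and}\qquad q+\mu b=(1-r)y+rE_\lambda y.$$
By \eqref{E:accretive}, $\|p-q\|\le(1-r)\|p-y\|+r\|E_\lambda x-E_\lambda y\|$, and $E_\lambda$ is nonexpansive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $z_k=T_{\lambda_k}z_{k-1}$ and $\hat z_l=T_{\hat\lambda_l}\hat z_{l-1}$ be the error-free sequences starting at $z_0=\hat z_0=u$. Since $J_{\lambda_k}$ and $E_{\lambda_k}$ are nonexpansive, $\|x_k-z_k\|\le\|x_{k-1}-z_{k-1}\|+\lambda_k\|\e_k\|$, and so
\begin{equation}\label{E:stability}
\|x_k-z_k\|\le\|x_0-u\|+e_k.
\end{equation}
The same holds with hats. Writing $M=\nn(A+B)u\nn$, it is therefore enough to show that
\begin{equation}\label{E:goal}
\|z_k-\hat z_l\|^2\le M^2Q_{k,l},\qquad\hbox{where}\quad Q_{k,l}=(\sigma_k-\hat\sigma_l)^2+\tau_k+\hat\tau_l.
\end{equation}

For each $w\in(A+B)u$, the constant sequence $u$ satisfies \eqref{E:FB} with $\e_k\equiv w$. Applying \eqref{E:stability} to it, and taking the infimum over $w$, we get $\|u-z_k\|\le M\sigma_k$. This proves \eqref{E:goal} for $l=0$, and the case $k=0$ is symmetric.

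For $k,l\ge1$, we argue by induction on $k+l$. Put $\lambda=\lambda_k$, $\mu=\hat\lambda_l$ and $s=\sigma_k-\hat\sigma_l$. As \eqref{E:goal} is symmetric in the two sequences, we may assume that $r=\mu/\lambda\le1$. Expanding the squares gives
$$Q_{k,l-1}=Q_{k,l}+2\mu s\qquad\hbox{and}\qquad Q_{k-1,l-1}=Q_{k,l-1}-2\lambda(s+\mu).$$
By Lemma \ref{L:two}, the convexity of the square and the induction hypothesis,
\begin{align*}
\|z_k-\hat z_l\|^2&\le(1-r)\|z_k-\hat z_{l-1}\|^2+r\|z_{k-1}-\hat z_{l-1}\|^2\\
&\le M^2\big(Q_{k,l-1}-2\mu(s+\mu)\big)=M^2\big(Q_{k,l}-2\mu^2\big)\le M^2Q_{k,l}.\qedhere
\end{align*}
\end{proof}

\end{document}
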